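# On the Near-Optimality of Linear Codes for Binary Distributed Hypothesis Testing with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ agents who hold uniformly random shares of a binary vector and send messages of equal rate, from which the distribution of that vector is to be tested. For testing against independence, we show that once $m$ exceeds an absolute constant, no code has a Stein exponent more than $1+2^{-cm}$ times that of the best linear code. The constant $c>0$ is absolute, and the samples may be binary words of any length and any distribution. The exponential order is exact. For single-bit samples with correlations of opposite signs and $m\ge3$, truncation is optimal up to a factor of the same form. For arbitrary hypotheses, a linear code with a vanishing relative overhead nearly matches both error probabilities of any code, provided that $m$ grows faster than the logarithm of the message length. The main tool is a strong data processing inequality for arbitrary additive binary noise, derived from the entropic polynomial Freiman–Ruzsa theorem.

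## 1 Introduction

Consider a distributed hypothesis testing (DHT) problem with $m$ agents and a decision maker. Agent $j$ observes a uniform binary vector $X_j$. Any $m-1$ of these vectors are independent, and the hypothesis determines the law of their modulo 2 sum $Z$. Each agent sends a compressed version of its observation. When $m=2$ and $Z$ has i.i.d. entries, this is the problem of testing the correlation of a doubly symmetric binary source.

The classical schemes for DHT use random quantization [AC86, Han87]. Since $Z$ is a sufficient statistic, linear codes are a natural alternative [KM79, HK16]. Girish, Cung and Telatar [GCT26] showed that for two agents and three families of tests, the best linear code merely truncates the observation. They also showed that quantization beats truncation when testing against independence. In [CGT26] they extended the first result to all correlations of opposite signs, and asked how much extra communication compensates for the restriction to linear encoders.

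For function evaluation, a constant-factor overhead suffices when the inputs are uniform [KMSY18]. It also suffices, even against broadcast protocols, when the number of agents is at least ten times the input length [HLY19]. Neither result bounds the Stein exponent for a fixed number of agents.

In this paper, we show that the suboptimality found in [GCT26] is a general phenomenon, and that it disappears as agents are added. In particular, we show the following:

1. For any two hypotheses of full support and any $m\ge2$, linear codes are strictly suboptimal at every positive rate where they fall short of the co-located exponent. The gap is at least $2^{-O(m)}$ (Theorem 2).
2. For testing against independence with $m\ge m_0$, linear codes are optimal up to a factor $1+2^{-cm}$. Here $c$ and $m_0$ depend on neither the distribution, the word length nor the rate (Theorem 4). This is our main result.
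3. If the messages have $k$ bits and $m\ge C_\epsilon\log(k/\delta)$, one linear code with at most $k/(1-\epsilon)$ bits matches both error probabilities up to a factor $1/(1-\delta)$, for all pairs of hypotheses at once (Theorem 5).
4. For single bits with correlations of opposite signs and $m\ge3$, truncation is optimal among all codes up to a factor $\min\{2\ln2,\,1+2^{5-m}\}$. No constant factor suffices for $m=2$ (Theorem 6).

The second and third results rest on Theorem 3. It says that a noise whose linear images all have as much entropy per bit as Bernoulli noise also contracts divergence like that Bernoulli noise, up to a constant power. Its proof combines the sum-and-fibre argument of Gowers, Green, Manners and Tao [GGMT25] with Arıkan's polarization [Ari09].

The closest earlier entropy inequalities are due to Cohen and Zakharov [CZ25] and Park [Par26]. They find an entropy-sized subspace modulo which entropy is nearly additive. The theorem of [GGMT25] was applied to channel coding in [ASSV24].

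## 2 Preliminaries and Problem Setup

Logarithms are to base 2, and $h_2$ and $d_2$ denote the binary entropy and divergence. For $\alpha\in[0,\frac12]$ and $M\ge0$, we use the standard bounds
$$\frac{(1-2\alpha)^2}{2\ln2}\le1-h_2(\alpha)\le(1-2\alpha)^2,\qquad h_2(\alpha)\le M\alpha+2^{1-M}.\tag{1}$$

### 2.1 Testing with $m$ agents

In the one-shot setup, the hypothesis $\mathcal H\in\{0,1\}$ determines the law of $Z\in\mathbb F_2^N$. The vectors $X_1,\dots,X_{m-1}$ are uniform, and independent of each other and of $Z$. The last is $X_m=Z+X_1+\dots+X_{m-1}$. Agent $j$ sends $M_j=g_j(X_j)\in\{0,1\}^k$. The type-I and type-II error probabilities are $e_1$ and $e_2$. *Testing against independence* means that $Z$ is uniform under $\mathcal H=1$.

A code is *linear* if every $g_j$ is linear. As in [GCT26, Theorem 1], its messages can be simulated from $g_m(Z)$ by drawing $X_1,\dots,X_{m-1}$ afresh. Conversely, if all agents use a matrix $G$, their messages sum to $GZ$. We may therefore identify a linear code with the statistic $GZ$.

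With $n$ i.i.d. samples, the vector is $Z^n$, and its entries are words in $\mathbb F_2^d$ with law $P^i$ under $\mathcal H=i$. The Stein exponent $E_m(R)$ is the supremum of $\liminf-\frac1n\log e_2$ over sequences of codes and tests with $\limsup k/n\le R$ and $e_1\to0$.

Restricting to linear codes gives $E_{\rm lin}(R)$, which does not depend on $m$. It is concave by time sharing, and $E_{\rm lin}(d)=D(P^0\|P^1)$. Writing $D_{\rm msg}$ for the divergence between the two laws of the messages, our converses use the usual bound
$$(1-e_1)\log(1/e_2)\le D_{\rm msg}+1.\tag{2}$$

### 2.2 Noises and their deficiencies

A *noise* $\mathsf S=(S\mid T)$ on a finite $\mathbb F_2$-vector space $V$ is a random vector $S\in V$ with finite side information $T$. Its entropy is $H(\mathsf S)=H(S\mid T)$, and its *deficiency* is
$$K(\mathsf S)=\dim V-H(\mathsf S),$$
the conditional divergence from the uniform law. Noises are added by taking independent copies and keeping all side information. We write $J\mathsf S$ for the sum of $J$ copies. The *average* of a family of noises picks a member uniformly and reveals its index.

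For a subspace $A$, the *quotient* $\mathsf S/A=(S+A\mid T)$ is a noise on $V/A$. The *fibre* $\mathsf S_A=(S\mid S+A,T)$ becomes a noise on $A$ after subtracting a coset representative. We have $K(\mathsf S)=K(\mathsf S/A)+K(\mathsf S_A)$.

A chain $V=A_0\supset A_1\supset\dots\supset0$ splits $\mathsf S$ into *layers* $\mathsf S[l]=\mathsf S_{A_{l-1}}/A_l$, whose deficiencies sum to $K(\mathsf S)$. The *slope* and the *contraction coefficient* of $\mathsf S$ are
$$\lambda(\mathsf S)=\max_{A\ne V}\frac{K(\mathsf S/A)}{\operatorname{codim}A},\qquad\eta(\mathsf S)=\sup_{\mathsf Z:\,K(\mathsf Z)>0}\frac{K(\mathsf S+\mathsf Z)}{K(\mathsf Z)}.$$
Both are taken to be zero if $V=0$. We use four elementary properties.

**(P1)** More side information cannot decrease $K$, and adding a noise cannot increase it. Revealing the coset of every summand therefore gives, along any chain,
$$K\Big(\sum_j\mathsf S_j\Big)\le\sum_lK\Big(\sum_j\mathsf S_j[l]\Big).$$

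**(P2)** The drop $K(\mathsf Z)-K(\mathsf Z+\mathsf S)$ cannot increase when $\mathsf Z$ is replaced by $\mathsf Z+\mathsf S'$ [KV83].

**(P3)** For any chain and any subspace $A$, there are quotients of the layers, of total dimension $\operatorname{codim}A$, whose deficiencies sum to at least $K(\mathsf S/A)$. To see this, split $\mathsf S/A$ along the spaces $(A_l+A)/A$, and reveal $S+A_{l-1}$ in the $l$-th term. That term becomes the image of $\mathsf S[l]$ in $(A_{l-1}+A)/(A_l+A)$.

**(P4)** Choose $A_1$ attaining $\lambda(\mathsf S)$, note that $\lambda(\mathsf S_{A_1})\le\lambda(\mathsf S)$, and repeat inside $A_1$. This Harder–Narasimhan construction gives a *canonical chain*. Its layers have dimensions $v_l$, slopes $x_1\ge x_2\ge\cdots$ and deficiencies $x_lv_l$. By (P3), for $s\ge0$,
$$\min_A\{s\operatorname{codim}A+K(\mathsf S_A)\}=\sum_lv_l\min\{s,x_l\}.\tag{3}$$

We also need two results from additive combinatorics. Let $U_A$ be uniform on $A$. Let $\operatorname{dist}(X;Y)=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$.

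**Fact 1** (Entropic polynomial Freiman–Ruzsa [GGMT25, Theorem 1.8]). *For every random vector $Y\in V$, some subspace $A$ satisfies $\operatorname{dist}(Y;U_A)\le6\operatorname{dist}(Y;Y)$.*

**Fact 2** (Entropic Balog–Szemerédi–Gowers, due to Tao [GGMT25, Lemma A.2]). *For jointly distributed $X,Y\in V$ and $W=X+Y$,*
$$\mathbb E_w\operatorname{dist}\big((X\mid W=w);(Y\mid W=w)\big)\le3I(X;Y)+2H(W)-H(X)-H(Y).$$

## 3 Best linear codes and comparison with quantization

For testing against independence, the role of truncation is played by projecting each sample. For a single word $Z\sim P^0$, let
$$F(R)=\max\{\mathbb E\,K(Z/A):\ \mathbb E\operatorname{codim}A\le R\},$$
where $A$ ranges over random subspaces of $\mathbb F_2^d$. This function is continuous, concave and nondecreasing, with $F(0)=0$.

**Theorem 1** (Sample-wise projection is the best linear code). *For testing against independence, $E_{\rm lin}(R)=F(R)$.*

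*Proof.* Apply each projection to its share of the samples. Stein's lemma gives $E_{\rm lin}\ge F$. Conversely, apply (P3) to the chain that reveals one sample at a time. For every random subspace $A$ of $\mathbb F_2^{nd}$, it gives
$$\mathbb E\,K(Z^n/A)\le nF\big(\tfrac1n\mathbb E\operatorname{codim}A\big).\tag{4}$$
Take $A=\ker G$ and use (2). ∎

For general hypotheses we have no formula for $E_{\rm lin}$, but none is needed to improve on it. We use the infinite slope of $h_2$ at zero, which also underlies the comparison in [GCT26, Section 4].

**Theorem 2** (Linear codes are suboptimal below saturation). *Let $P^0,P^1$ have full support, and let $R>0$ satisfy $E_{\rm lin}(R)<D(P^0\|P^1)$. There is a constant $C=C(P^0,P^1,R)$ such that, for all $m\ge2$,*
$$E_m(R)\ge E_{\rm lin}(R)+R\,2^{-Cm}.$$

*Proof.* Take $\alpha>0$ small enough that $R'=R/(1-h_2(\alpha))\le d$. Fix $E<E_{\rm lin}(R')$ and linear codes $G$ of rate $R'$ with exponent larger than $E$. After row operations, $G$ has $k$ rows and contains an identity submatrix.

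Let $\Lambda$ be the log-likelihood ratio of $GZ^n$. Any one bit of $GZ^n$ can be flipped by flipping one bit of $Z^n$. Hence $\Lambda$ is $B$-Lipschitz in Hamming distance, with $B=-\log\min P^0-\log\min P^1$. Also, under $\mathcal H=0$,
$$\Pr\{\Lambda(GZ^n)<nE\}\le e_1+2^{nE}e_2\to0.$$

Let each agent quantize $GX_j$ with a covering code of radius $\alpha k$. This costs $k(1-h_2(\alpha))+O(\log k)$ bits, so the rate is $R$. The sum $\hat s$ of the quantized vectors is within distance $m\alpha k$ of $GZ^n$.

Declare $\mathcal H=0$ if $\Lambda(\hat s)\ge nE-Bm\alpha k$. The type-I error vanishes. Acceptance implies $\Lambda(GZ^n)\ge nE-2Bm\alpha k$, which has probability at most $2^{-nE+2Bm\alpha k}$ under $\mathcal H=1$. Thus $E_m(R)\ge E_{\rm lin}(R')-2Bm\alpha R'$.

Let $s=(D(P^0\|P^1)-E_{\rm lin}(R))/(d-R)>0$. By concavity,
$$E_m(R)\ge E_{\rm lin}(R)+R'\big(s\,h_2(\alpha)-2Bm\alpha\big).$$
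Take $\alpha=2^{-Cm}$ with $C$ large, and use $h_2(\alpha)\ge Cm\alpha$. ∎

## 4 Contraction by arbitrary noise

**Theorem 3** (Any noise contracts (almost) like Bernoulli noise). *There is an absolute constant $c_0\in(0,1]$ with the following property. If $\alpha\in[0,\frac12]$ and $H(\mathsf S/A)\ge h_2(\alpha)\operatorname{codim}A$ for every subspace $A$, then*
$$\eta(\mathsf S)\le(1-2\alpha)^{c_0}.$$

The hypothesis says that $\lambda(\mathsf S)\le1-h_2(\alpha)$. I.i.d. Bernoulli$(\alpha)$ noise satisfies it and has $\eta=(1-2\alpha)^2$ [AG76], so the bound is best possible up to the value of $c_0$. It is the behaviour as $\alpha\to0$ that produces the exponential rate in Theorem 4.

### 4.1 Polarization

From two independent copies of $\mathsf S$, define
$$\mathsf S^-=(S_1+S_2\mid T_1,T_2),\qquad\mathsf S^+=(S_1\mid S_1+S_2,T_1,T_2).$$
Then $K(\mathsf S^-)+K(\mathsf S^+)=2K(\mathsf S)$, and likewise for $H$. Applying $j$ such steps, read from left to right, gives the $2^j$ *descendants* of depth $j$. Put $\iota(\mathsf S)=K(\mathsf S^{+-})-K(\mathsf S^{-+})$, so that
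$$\iota(\mathsf S)=K(\mathsf S^{+-})+K(\mathsf S^{--})-2K(\mathsf S^-)=H(\mathsf S^{-+})+H(\mathsf S^{++})-2H(\mathsf S^+).\tag{5}$$
The first lemma is the "endgame" of [GGMT25], with side information.

**Lemma 1.** *We have $\iota(\mathsf S)\ge0$. Moreover, let $Y_t$ denote $\mathsf S^{+-}$ given that its side information equals $t$. There are subspaces $A_t$ with*
$$\mathbb E_t\big[H(Y_t/A_t)+K((Y_t)_{A_t})\big]\le36\,\iota(\mathsf S).$$

*Proof.* Take four copies of $\mathsf S$. Let $\mathcal C$ consist of their side information and $S_1+S_2+S_3+S_4$. Put $W_1=S_1+S_3$, $W_2=S_2+S_3$ and $W_3=W_1+W_2$. Then $\mathsf S^{-+}=(W_1\mid\mathcal C)$ and $\mathsf S^{+-}=(W_1\mid W_3,\mathcal C)$.

By symmetry, the entropies $H(W_i\mid\mathcal C)$ are equal, and $I(W_i;W_j\mid\mathcal C)=\iota(\mathsf S)$ for $i\ne j$. Given $W_3$, the vector $W_2$ is a translate of $W_1$. Fact 2, averaged over $\mathcal C$, therefore gives $\mathbb E_t\operatorname{dist}(Y_t;Y_t)\le3\iota(\mathsf S)$. Apply Fact 1 and the identity $2\operatorname{dist}(Y;U_A)=H(Y/A)+K(Y_A)$. ∎

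### 4.2 Noise of small entropy

**Lemma 2.** *For every $\zeta\in(0,1]$ there is $C_\zeta\ge1$ with the following property. Suppose that $K(\mathsf Z_A)\ge\zeta\dim A$ for all subspaces $A$, and put $\Delta(\mathsf S)=K(\mathsf Z)-K(\mathsf Z+\mathsf S)$. Then, for every noise $\mathsf S$ and integer $\tau\ge0$,*
$$H(\mathsf S)\le C_\zeta\,\tau\,\Delta(\mathsf S)+2^{-\tau}\dim V.$$

*Proof.* By (P1) and (P2), $\Delta(\mathsf S^+)\le\Delta(\mathsf S)$ and $\Delta(\mathsf S^-)\le2\Delta(\mathsf S)$. Let $r(\mathsf S)=H(\mathsf S^+)=2H(\mathsf S)-H(\mathsf S^-)$ be the entropy lost in one doubling. We first show that $r\le C_\zeta\Delta$.

For a random vector $Y$ and a subspace $A$, (P2) gives
$$\Delta(Y)+K(Y_A)\ge\Delta(Y+U_A)\ge\Delta(U_A)=K(\mathsf Z_A)\ge\zeta\dim A.$$
Since $H(Y)\le\dim A+H(Y/A)$, it follows that $\zeta H(Y)\le\Delta(Y)+K(Y_A)+H(Y/A)$. Averaging with the subspaces of Lemma 1,
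$$\zeta\,r(\mathsf S)\le\zeta H(\mathsf S^{+-})\le2\Delta(\mathsf S)+36\,\iota(\mathsf S).$$
Put $\theta=\zeta/36$. By (5), every noise satisfies
$$r(\mathsf S^-)+r(\mathsf S^+)\ge(2+\theta)\,r(\mathsf S)-\Delta(\mathsf S).\tag{6}$$

Let $Q_j$ be the mean of $r$ over the descendants of depth $j$. Then $Q_j\le H(\mathsf S)$, and (6) gives $Q_{j+1}\ge(1+\theta/2)Q_j-2^j\Delta(\mathsf S)$. Hence
$$H(\mathsf S)\ge(1+\theta/2)^J\big(r(\mathsf S)-2^J\Delta(\mathsf S)\big).$$
Fix $J$ with $(1+\theta/2)^J\ge2/\theta$, and apply this inequality to $\mathsf S^+$. We obtain $r(\mathsf S^+)\le\frac\theta2r(\mathsf S)+2^J\Delta(\mathsf S)$. Substituting in (6),
$$r(\mathsf S^-)\ge(2+\theta/2)\,r(\mathsf S)-2^{J+1}\Delta(\mathsf S).$$

Let $C_\zeta=2^{J+2}/\theta$. If $r(\mathsf S)>C_\zeta\Delta(\mathsf S)$, then $r(\mathsf S^-)\ge2r(\mathsf S)>C_\zeta\Delta(\mathsf S^-)$. So $r$ would double at every further minus step, which is impossible because $r\le\dim V$. Thus $r\le C_\zeta\Delta$.

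Finally, use $r(2^i\mathsf S)\le C_\zeta2^i\Delta(\mathsf S)$ in the telescoping identity
$$H(\mathsf S)=\sum_{i=0}^{\tau-1}2^{-i-1}r(2^i\mathsf S)+2^{-\tau}H(2^\tau\mathsf S).\qquad∎$$

### 4.3 Noise of small slope

The subspaces of Lemma 1 depend on the side information. We remove this dependence by sampling, in the manner of the local-to-global step of [CZ25].

**Lemma 3.** *Every noise satisfies $K(\mathsf S^-)\le8\lambda(\mathsf S^+)K(\mathsf S)+144\,\iota(\mathsf S)$.*

*Proof.* Write $k=K(\mathsf S)$ and $q=K(\mathsf S^-)$, and assume $q>0$. Let $X_t$ denote $\mathsf S^+$ given side information $t$. For independent $t,t'$, Lemma 1 supplies subspaces $A=A(t,t')$ for which
$$\beta=\mathbb E\,H\big((X_t+X_{t'})/A\big),\qquad\beta'=\mathbb E\,K\big((X_t+X_{t'})_A\big)$$
satisfy $\beta+\beta'\le36\iota(\mathsf S)$. Both $\mathbb E\,H(X_t/A)$ and $\mathbb E\,H(X_{t'}/A)$ are at most $\beta$. Also,
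$$\mathbb E\operatorname{codim}A=K(\mathsf S^{+-})-\beta'+\beta\ge q-\beta'+\beta.$$

Draw $t,t_1,t_2,\dots$ independently. Put $B_j=\bigcap_{i\le j}A(t,t_i)$, with $B_0=V$, and let $f(j)=\mathbb E\operatorname{codim}B_j$. Subadditivity of entropy gives
$$f(j)=\mathbb E\big[K(X_t/B_j)+H(X_t/B_j)\big]\le2k+j\beta.$$
Since $f$ is bounded, there is a first $j$ with $f(j+1)-f(j)\le2\beta+q/2$. For this $j$ we have $f(j)\ge2j\beta$, and hence $f(j)\le4k$.

Take $A=A(t,t_{j+1})$. The dimension formula gives $\mathbb E\operatorname{codim}(A+B_j)\ge q/2-\beta'-\beta$. Since $B_j$ is independent of $t_{j+1}$,
$$4k\,\lambda(\mathsf S^+)\ge\mathbb E\,K(X_{t_{j+1}}/B_j)\ge\mathbb E\,K\big(X_{t_{j+1}}/(A+B_j)\big)\ge q/2-\beta'-2\beta.$$
The claim follows from $\beta'+2\beta\le72\iota(\mathsf S)$. ∎

**Lemma 4.** *Let $\gamma=\log(289/288)$ and $b=\gamma/2$. Every noise satisfies $K(\mathsf S^-)\le11\lambda(\mathsf S)^bK(\mathsf S)$.*

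*Proof.* For $t=2^J$, applying $J$ plus steps gives
$$\mathsf S^{(t)}=(S_1\mid S_1+S_2,\dots,S_1+S_t,T_1,\dots,T_t).$$

No descendant of depth at most $J$ has a larger slope than $\mathsf S^{(t)}$. Indeed, a descendant is a linear form in the copies $S_i$, conditioned on their side information and on forms that do not span it. Choose $v\in\mathbb F_2^t$ at which the first form equals one and the others vanish, and reveal every form that vanishes at $v$. Up to a known translation and independent data, what remains is one copy of $S$ given its differences with some other copies. Revealing the remaining differences gives $\mathsf S^{(t)}$.

Put $\mu=t^{-\gamma}$, and suppose that a noise $\mathsf R$ has $\lambda(\mathsf R^{(t)})\le\mu$. Let $Q_j$ be the mean of $K(\mathsf D^-)$ over its descendants $\mathsf D$ of depth $j$. For $j<J$, (5) and Lemma 3 give
$$Q_{j+1}\ge Q_j+\frac{Q_j-8\mu K(\mathsf R)}{288}.$$
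Since $Q_J\le K(\mathsf R)$ and $(288/289)^J=\mu$, we obtain $K(\mathsf R^-)\le9\mu K(\mathsf R)$.

Now let $A$ maximize $K(\mathsf S^{(t)}/A)-\mu\operatorname{codim}A$. Then $\operatorname{codim}A\le tK(\mathsf S)/\mu$, and $(\mathsf S_A)^{(t)}=(\mathsf S^{(t)})_A$ has slope at most $\mu$. Writing $\lambda=\lambda(\mathsf S)$, (P1) gives
$$K(\mathsf S^-)\le K(\mathsf S/A)+K((\mathsf S_A)^-)\le\big(\lambda t^{1+\gamma}+9t^{-\gamma}\big)K(\mathsf S).$$
If $\lambda>0$, choose $t\in(\frac12\lambda^{-1/2},\lambda^{-1/2}]$. The case $\lambda=0$ is trivial. ∎

**Lemma 5.** *There are absolute constants $a,C>0$ such that every noise satisfies $\eta(\mathsf Z)\le C\lambda(\mathsf Z)^a$.*

*Proof.* Fix a number $\lambda\in(0,1]$. Put $y=\lambda^{1/(1+b)}$ and $B=11/(2^{1+b}-2)$. Define
$$g(x)=B\big((1+b)y^bx-x^{1+b}\big)\quad\text{for }x\le y,\qquad g(x)=g(y)\quad\text{for }x>y.$$
This function is concave and nondecreasing. Since $Bb\ge2$, we have $g(y/2)\ge g(y)/2\ge\lambda$. Also,
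$$g(2x)+11x^{1+b}=2g(x)\qquad\text{for }x\le y/2.\tag{7}$$

Using a canonical chain of $\mathsf S$, define
$$\Gamma(\mathsf S)=\sum_lv_lg(x_l),\qquad\Psi(\mathsf Z)=\max_A\{K(\mathsf Z/A)-\lambda\operatorname{codim}A\}\ge0.$$
Since $g(x)=\int_0^y\min\{s,x\}(-g''(s))\,ds$, (3) shows that $\Gamma$ does not depend on the choice of chain. Moreover, $K((\mathsf S^+)_A)=K((\mathsf S_A)^+)\le2K(\mathsf S_A)$. Inserting this in (3) and integrating gives
$$\Gamma(\mathsf S^+)\le\sum_lv_lg(2x_l).\tag{8}$$

We claim that the *excess* $K(\mathsf S+\mathsf Z)-\Gamma(\mathsf S)-\Psi(\mathsf Z)$ is never positive. Let $M<\infty$ be its supremum over all pairs of noises on spaces of dimension at most $\dim V$.

Given a pair, let $A$ be the member of the canonical chain of $\mathsf S$ reached after all layers with $x_l>y/2$. Then
$$\begin{aligned}K(\mathsf S+\mathsf Z)&\le K(\mathsf Z/A)+K(\mathsf S_A+\mathsf Z_A),\\ \Gamma(\mathsf S)&\ge\lambda\operatorname{codim}A+\Gamma(\mathsf S_A),\\ \Psi(\mathsf Z)&\ge K(\mathsf Z/A)-\lambda\operatorname{codim}A+\Psi(\mathsf Z_A).\end{aligned}$$
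Passing to the fibres therefore cannot decrease the excess, and we may assume that all $x_l\le y/2$.

Subadditivity of entropy for the pair $(Z+S_1,Z+S_2)$ gives
$$2K(\mathsf S+\mathsf Z)\le K(\mathsf S^++\mathsf Z)+K(\mathsf S^-).$$
The first term is at most $\Gamma(\mathsf S^+)+\Psi(\mathsf Z)+M$. The second is at most $11\sum_lv_lx_l^{1+b}$, by (P1) and Lemma 4. By (7) and (8), the right side is at most $2\Gamma(\mathsf S)+\Psi(\mathsf Z)+M$. The excess is thus at most $M/2$, which forces $M\le0$.

Finally, take $\lambda=\lambda(\mathsf Z)$, the case of slope zero being trivial. Then $\Psi(\mathsf Z)=0$, so
$$K(\mathsf S+\mathsf Z)\le g'(0)K(\mathsf S)=B(1+b)\lambda^{b/(1+b)}K(\mathsf S).\qquad∎$$

### 4.4 Proof of Theorem 3

Assume $\alpha>0$. By Lemma 5, there is an absolute $\zeta>0$ such that any noise of slope at most $\zeta$ has $\eta\le\frac12$. We claim that $\lambda(J\mathsf S)\le\zeta$ whenever $J>6C_\zeta/\alpha$.

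Suppose that $\lambda(J\mathsf S)>\zeta$, and replace $V$ by the quotient attaining this slope. There, $\mathsf Z=J\mathsf S$ satisfies
$$K(\mathsf Z_A)=K(\mathsf Z)-K(\mathsf Z/A)\ge\zeta\dim A$$
for every $A$. By (P2), $J\Delta(\mathsf S)\le H(J\mathsf S)\le\dim V$. We still have $H(\mathsf S)\ge h_2(\alpha)\dim V$, so Lemma 2 yields
$$\alpha\log(1/\alpha)\le C_\zeta\tau/J+2^{-\tau}.$$
Take $\tau=\lceil\log(1/\alpha)\rceil+1\le3\log(1/\alpha)$. This gives $J\le6C_\zeta/\alpha$, proving the claim.

Hence $\eta(J\mathsf S)\le\frac12$ for some $J\le7C_\zeta/\alpha$. By (P2), adding $J$ copies of $\mathsf S$ causes at most $J$ times the drop caused by one. Therefore
$$\eta(\mathsf S)\le1-\frac{\alpha}{14C_\zeta}.$$
This proves the theorem when $1-2\alpha$ is bounded below by any fixed positive constant. When $1-2\alpha$ is sufficiently small, Lemma 5 and (1) give $\eta(\mathsf S)\le C(1-2\alpha)^{2a}\le(1-2\alpha)^a$. ∎

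## 5 Comparison with arbitrary codes

Fix a code, let $L=m-1$, and reveal $X_m$ to the decision maker. For $j\le L$, the noise $\mathsf S_j=(X_j\mid M_j)$ has deficiency $I(X_j;M_j)\le k$. The decision maker now sees $Z$ corrupted by the sum of these noises. They may all be different, and the next lemma controls the sum through their average.

**Lemma 6.** *Let $L\ge2\lceil4/c_0\rceil$, and let the average of $\mathsf S_1,\dots,\mathsf S_L$ have slope $x$. Then*
$$\eta(\mathsf S_1+\dots+\mathsf S_L)\le\big(1+2^{5-c_0L/8}\big)\,x.$$

*Proof.* First suppose that $x\le1/16$. The average of any subfamily with at least $L/2$ members has slope at most $2x$. By Theorem 3 and (1), its contraction coefficient is at most $(4x)^{c_0/2}$. Some member therefore contracts any given noise by this factor. Choosing $\lceil4/c_0\rceil$ distinct members greedily contracts it by $(4x)^2\le x$.

Now suppose that $x=1-h_2(\alpha)>1/16$. Given $\mathsf Z$, let $\mathsf W=\mathsf Z+\sum_j\mathsf S_j$. Telescoping and (P2) give
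$$K(\mathsf Z)-K(\mathsf W)\ge\sum_j\big(K(\mathsf W)-K(\mathsf W+\mathsf S_j)\big)\ge2c_0L\alpha\,K(\mathsf W).$$
The last step applies Theorem 3 to the average, using $(1-2\alpha)^{c_0}\le1-2c_0\alpha$. Thus the sum has contraction coefficient at most $1/(1+2c_0L\alpha)$. By (1) with $M=c_0L/8$,
$$\frac1x\le1+16h_2(\alpha)\le(1+2c_0L\alpha)\big(1+2^{5-c_0L/8}\big).\qquad∎$$

**Theorem 4** (Linear codes are (almost) optimal against independence). *There are absolute constants $c>0$ and $m_0$ such that the following hold for testing against independence with $m\ge m_0$ agents.*

*(1) For every code with $k$-bit messages on $\mathbb F_2^N$, there is a random matrix $G$ with $\mathbb E\operatorname{rank}G\le(1+2^{-cm})k$ such that, for every law of $Z$ under $\mathcal H=0$,*
$$D_{\rm msg}\le\mathbb E\,D\big(P^0_{GZ}\,\|\,P^1_{GZ}\big).$$

*(2) For every word length $d$, every $P^0$ and every rate $R$,*
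$$E_{\rm lin}(R)\le E_m(R)\le E_{\rm lin}\big((1+2^{-cm})R\big)\le(1+2^{-cm})E_{\rm lin}(R).$$

*Proof.* Choose $c$ and $m_0$ so that Lemma 6 applies with a factor at most $1+2^{-cm}$. Take a canonical chain $(A_l)$ of the average of $\mathsf S_1,\dots,\mathsf S_L$. Its $l$-th layer is the average of the layers $\mathsf S_j[l]$. Put $w_l=\min\{1,(1+2^{-cm})x_l\}$.

The first $L$ messages have the same law under both hypotheses. Under $\mathcal H=1$, the vector $X_m$ is uniform given these messages. Data processing, (P1) and Lemma 6 therefore give
$$D_{\rm msg}\le K\Big(Z+\sum_j\mathsf S_j\Big)\le\sum_lw_lK(Z[l]).$$

The $w_l$ are nonincreasing, so there is a random index $I\ge0$ with $\Pr\{I\ge l\}=w_l$. The last sum equals $\mathbb E\,K(Z/A_I)$, while
$$\mathbb E\operatorname{codim}A_I=\sum_lw_lv_l\le(1+2^{-cm})k.$$
Taking $G$ with kernel $A_I$ proves the first part. The second follows from (2), (4), Theorem 1 and concavity. ∎

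Theorem 2, applied with $d=1$, $P^0=\mathrm{Bernoulli}(\frac14)$ and $R=\frac12$, gives a matching lower bound. Thus, for testing against independence, the worst-case ratio $E_m/E_{\rm lin}$ over all word lengths, distributions and rates is $1+2^{-\Theta(m)}$. We have not optimized the constants, and the proof gives a very large $m_0$.

With more agents, the comparison holds in an approximate form of the Blackwell order used in [GCT26], and so applies to all hypotheses.

**Theorem 5** (One linear code is (almost) better for every test). *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $k\ge1$, $\delta\in(0,\frac12]$ and $m\ge C_\epsilon\log(k/\delta)$. For every code with $k$-bit messages, there are a matrix $G$ of rank at most $k/(1-\epsilon)$ and a channel $\Phi$ such that, for all $z$ and $u$,*
$$\Pr\{(M_1,\dots,M_m)=u\mid Z=z\}\ge(1-\delta)\,\Phi(u\mid Gz).$$
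*In particular, for any two laws of $Z$, if the code achieves $(e_1,e_2)$, then $GZ$ achieves errors at most $e_1/(1-\delta)$ and $e_2/(1-\delta)$.*

*Proof.* Let $\bar{\mathsf S}$ be the average of the $\mathsf S_j$, and let $A$ maximize $K(\bar{\mathsf S}/A)-(1-\epsilon)\operatorname{codim}A$. Take $G$ with kernel $A$. Its rank is at most $k/(1-\epsilon)$.

The fibres $(\mathsf S_j)_A$ have deficiency at most $k$, and their average has slope at most $1-\epsilon$. After deleting up to $\epsilon L/2$ of them, the average still has slope at most $1-\epsilon/2$. By Theorem 3, some remaining fibre then contracts any given noise by a factor $\theta_\epsilon<1$.

We can therefore greedily choose two disjoint groups of $t=\lfloor\epsilon L/4\rfloor$ fibres, each with a sum of deficiency at most $k\theta_\epsilon^{t-1}$. This is at most $\delta^2/4$ if $C_\epsilon$ is large enough.

Let $T$ consist of $M_j$ and $X_j+A$ for $j\le L$. Given $T$, the two group sums are independent. Let $f_1,f_2$ be their densities relative to $U_A$, and let $\delta_1,\delta_2$ be their total variation distances from $U_A$. Pinsker's inequality gives $\mathbb E\,\delta_i\le\delta/2$. Since
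$$f_1(x)f_2(y)\ge1-(1-f_1(x))_+-(1-f_2(y))_+,$$
their convolution is everywhere at least $w(T)=(1-\delta_1-\delta_2)_+$. Adding the other fibres preserves this bound, and $\mathbb E\,w(T)\ge1-\delta$.

Hence, given $T$ and $Z=z$, the law of $X_m$ is at least $w(T)$ times the uniform law on $z+\sum_{j\le L}X_j+A$. This coset is determined by $T$ and $Gz$. The channel $\Phi$ draws $T$ from its law reweighted by $w$, draws $X_m$ uniformly from the coset, and outputs the messages. Running any test on the output of $\Phi$ gives the last assertion. ∎

In particular, with $n$ i.i.d. samples and $m/\log n\to\infty$, linear codes attain every achievable pair of error exponents at the same rate. This includes correlations of the same sign.

## 6 Correlations of opposite signs

We return to the model of [GCT26], in which $d=1$ and $P^i=\mathrm{Bernoulli}(p_i)$. Assume that $0<p_1<1$ and $(p_0-\frac12)(p_1-\frac12)\le0$. Truncation is then the best linear code [CGT26], with exponent $E_{\rm tr}(R)=R\,d_2(p_0\|p_1)$ for $R\le1$.

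Here a direct argument gives explicit constants. The converse uses a sequential coupling in the style of Marton [Mar86]. The two-agent example uses the central limit effect that relates binary and Gaussian correlations in [HLPS19].

**Theorem 6** (Truncation is (almost) optimal with three or more agents). *Under these assumptions, for $m\ge3$ and $R\le1$,*
$$E_m(R)\le\min\{2\ln2,\ 1+2^{5-m}\}\,E_{\rm tr}(R).$$
*In contrast, if $p_0\le\frac12$, $p_1=1-p$ with $p$ sufficiently small, and $R\le16p^2$, then*
$$E_2(R)\ge\frac R{200p},\qquad E_{\rm tr}(R)\le R\log\frac1p.$$

*Proof.* Call $\mathbb E(-1)^W$ the bias of a bit $W$. Put $\rho_0=1-2p_0$, $D=d_2(p_0\|p_1)$ and $w=d_2(\frac12\|p_1)$.

**One sample.** Let $\phi(a,a')$ be the least conditional divergence $D(\pi_{Y|W}\|\mathrm{BSC}(p_1)\mid\pi_W)$ over joint laws $\pi$ in which $Y$ has bias $\rho_0a$ and $W$ has bias $a'$. We claim that
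$$\phi(a,a')\le(D-w)|a|+w|a'|.\tag{9}$$
Since $\phi$ is convex, it suffices to check $a,a'\in\{0,\pm1\}$. Clearly $\phi(0,0)=0$ and $\phi(0,\pm1)=w$. At the four corners, $\phi$ equals $D$ or $d_2(1-p_0\|p_1)\le D$.

At $(\pm1,0)$, write $Y$ as a mixture of a uniform bit and a constant, the latter with weight $|\rho_0|$. In the first case generate $W$ from $Y$ through $\mathrm{BSC}(p_1)$, and in the second draw $W$ uniformly. The chain rule and convexity give
$$\phi(\pm1,0)\le1-h_2(p_0)+|\rho_0|w\le1-h_2(p_0)+\frac{|\rho_0|}2\Big|\log\frac{p_1}{1-p_1}\Big|=D-w.$$
This proves (9).

**Many samples.** Condition on the first $L=m-1$ messages. Let $\mathbf X$ be the $L\times n$ array of the corresponding observations, and let $Y=X_m$. Denote by $a_{ji}$ the bias of $X_{ji}$ given $M_j$ and the earlier entries of row $j$. The parity of column $i$ then has conditional bias $a_i=\prod_ja_{ji}$.

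We construct, column by column, a pair $(\mathbf X,Y)$ with its law under $\mathcal H=0$, and a second array $\mathbf X'$ with the same law as $\mathbf X$. Given the whole past, couple $Y_i$ and the parity of column $i$ of $\mathbf X'$ so as to attain $\phi(a_i,a_i')$. Complete each of the two columns using its own conditional law.

Compare $(\mathbf X',Y)$ with the law of the array and $Y$ under $\mathcal H=1$. Data processing, the chain rule and convexity, followed by (9), give
$$D_{\rm msg}\le\sum_i\mathbb E\,\phi(a_i,a_i')\le D\sum_i\prod_j\mathbb E|a_{ji}|,$$
where we have also averaged over the messages.

Write $\mathbb E|a_{ji}|=1-2\alpha_{ji}$. Concavity of $h_2$ and the chain rule give $\sum_i(1-h_2(\alpha_{ji}))\le k$ for each $j$. By the AM–GM inequality,
$$D_{\rm msg}\le\kappa Dk,\qquad\kappa=\sup_{0\le\alpha<1/2}\frac{(1-2\alpha)^L}{1-h_2(\alpha)}.$$
By (1), $\kappa\le2\ln2$. With $M=L-2$, (1) also bounds the ratio by
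$$(1-2\alpha)^M\big(1+2h_2(\alpha)\big)\le(1-2\alpha)^M\big(1+2M\alpha+2^{2-M}\big)\le1+2^{5-m}.$$
Now apply (2).

**Two agents.** Let $\ell=\lfloor1/(4p)\rfloor$. In a block of $\ell^2$ samples, let $\Sigma_1,\Sigma_2$ be the agents' sums in $\pm1$ notation. The agents send the indicators of $\Sigma_1\ge\ell$ and $\Sigma_2\ge0$.

Under $\mathcal H=0$, Harris's inequality and the central limit theorem show that both bits equal one with probability at least $1/15$, for small $p$. Under $\mathcal H=1$, this probability is at most
$$\Pr\{\Sigma_1+\Sigma_2\ge\ell\}\le e^{-\ell/2}(1-p+p\cosh1)^{\ell^2}\le2^{-\ell/2}.$$
Each block thus contributes divergence at least $\ell/30-1\ge1/(200p)$. If $R\le16p^2$, there are at least $\lfloor nR\rfloor$ disjoint blocks, and Stein's lemma gives the bound on $E_2$. Finally, $d_2(p_0\|1-p)\le\log(1/p)$. ∎

These results do not determine the exact exponent for two agents. They also leave open whether $E_m(R)\to E_{\rm lin}(R)$ for correlations of the same sign when $n\to\infty$ is taken before $m\to\infty$, since Theorem 5 needs $m$ to grow with $n$.

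## References

- [AC86] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 1986.
- [AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- [Ari09] E. Arıkan. Channel polarization. *IEEE Trans. Inf. Theory*, 2009.
- [ASSV24] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska. Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity. Preprint, 2024.
- [CGT26] R. D. H. Cung, A. Girish and E. Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979.
- [CZ25] A. Cohen and D. Zakharov. Moderate-doubling sets in $\mathbb F_2^n$ intersect subspaces. arXiv:2512.19884.
- [GCT26] A. Girish, R. D. H. Cung and E. Telatar. On the suboptimality of linear codes for binary distributed hypothesis testing. arXiv:2601.10526.
- [GGMT25] W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 2025. arXiv:2311.05762.
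- [Han87] T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Trans. Inf. Theory*, 1987.
- [HK16] E. Haim and Y. Kochman. Binary distributed hypothesis testing via Körner–Marton coding. *Proc. ITW*, 2016.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *Proc. STOC*, 2019.
- [HLY19] K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *Proc. CCC*, 2019.
- [KM79] J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.
- [KMSY18] S. Kannan, E. Mossel, S. Sanyal and G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. *Proc. CCC*, 2018.
- [KV83] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
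- [Par26] J. Park. Dimension-free exponential entropy quotients over $\mathbb F_2$. arXiv:2610.38525.
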